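# Ranking multi-sets using finite CI-nets: tight bounds on incompleteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** CI-nets describe monotonic preferences over sets of goods by ceteris paribus statements, and can express every monotonic ranking of those sets. The $C^{\aleph_0}I$-nets of Diller and Hunter extend this language to multi-sets with unbounded multiplicities.

We ask whether finitely many statements can still rank all multi-sets and, if not, how close they can come. On $d\ge2$ goods, no finite satisfiable $C^{\aleph_0}I$-net is complete. Among the multi-sets with at most $n$ items, every such net leaves $\Omega(n^{d+2})$ pairs incomparable and has an antichain of size $\Omega(n)$, with constants depending on the net. Both bounds are tight. Thus almost all pairs can be decided on three or more goods, but never on two. If preconditions may also compare multiplicities, then $3d-3$ statements give a complete ranking for every $d\ge3$. On two goods a constant fraction of the pairs remains undecided, even with arbitrary linear preconditions. We also determine the positive additive utilities whose strict comparisons can all be entailed by a finite satisfiable $C^{\aleph_0}I$-net.

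## 1. Introduction

CI-nets [4] belong to the family of preference languages descending from CP-nets [3]. A user states that, under certain conditions and all else being equal, some goods are more important than others. Further comparisons follow by transitivity and monotonicity. Diller and Hunter [5] adapted this idea to multi-sets. In their $C^{\aleph_0}I$-nets one can say, for instance, "if I have at most two oranges, I prefer one more orange to three more apples".

Such a specification may leave two baskets of fruit incomparable. For sets, further statements can always remove the gaps, since every monotonic preference relation is induced by a CI-net [4]. Diller and Hunter obtain the same result for multi-sets using infinitely many statements, and leave open which relations have a finite description. We consider the following question. *Can a consistent user ever finish specifying her preferences, so that any two baskets are comparable? If not, how much must remain undecided?*

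We show that with at least two goods she can never finish. Whichever finite satisfiable net she gives, a typical basket with at most $n$ items is incomparable with $\Omega(n^2)$ other such baskets. The exponent 2 is optimal for every number $d\ge2$ of goods, although there are $\Theta(n^d)$ baskets. A third good therefore makes a substantial difference. Consider these statements, each about obtaining one more fruit:

- If I have no oranges, I prefer an apple to a pear.
- I always prefer a pear to an orange.
- If I have an orange, I prefer an orange to an apple.

They are consistent, and they entail that *every basket is better than every basket with fewer items*. No finite satisfiable $C^{\aleph_0}I$-net entails this for apples and oranges alone.

The answer also depends on the preconditions available. Diller and Hunter discuss conditions such as "if I have more apples than oranges", which they encode up to a bound given by the context. We show that admitting such comparisons directly makes complete finite specifications possible on three or more goods, but still not on two. The table gives, for each kind of precondition, the least possible order of the number of incomparable pairs under a finite satisfiable net. The total number of pairs is $\Theta(n^{2d})$.

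| Preconditions | $d=2$ | $d\ge3$ |
|---|---|---|
| lower bounds on multiplicities | $n^4$ | $n^{2d}$ |
| lower and upper bounds ($C^{\aleph_0}I$-nets) | $n^4$ | $n^{d+2}$ |
| also comparisons, or arbitrary linear inequalities | $n^4$ | $0$ |

To our knowledge this question has not been studied before. For acyclic CP-nets on finite domains, Ahmed and Mouhoub [1] characterise when the induced order is total. Total orders and preorders on multi-sets that are compatible with adding items have a substantial literature [10, 12], including recent work [2, 6]. Conditional statements need not respect this compatibility, and our constructions depend on that freedom. The constructions are related in spirit to Gray codes for compositions [8, 9]. Our listings must in addition respect monotonicity, and their rules have neither memory nor parity tests. The lower bounds treat the interior and the boundary of $\mathbb N^d$ separately, as is customary for random walks in an orthant [7], and use a sumset inequality of Ruzsa [11].

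Section 2 gives the background. Section 3 proves the lower bounds for $C^{\aleph_0}I$-nets, and Section 4 constructs nets attaining them. Section 5 treats comparative and linear preconditions. Section 6 applies these ideas to additive utilities, and Section 7 concludes.

## 2. Background: $C^{\aleph_0}I$-nets

We identify multi-sets on $d\ge2$ goods with vectors in $\mathbb N^d$, and write $e_i$ for one copy of good $i$. The *size* of $x$ is $|x|=\sum_i x_i$, and $\|x\|=\max_i|x_i|$. Distances refer to $\|\cdot\|$. We write $x\supset y$ for strict multi-set inclusion and $\#X$ for the cardinality of a set $X$. Let
$$B_n=\{x\in\mathbb N^d:|x|\le n\},\qquad \#B_n=\binom{n+d}{d}.$$

**Definition 1** ($C^{\aleph_0}I$-nets [5]). A *statement* has the form $P:p\vartriangleright q$. Here $p,q\in\mathbb N^d$ are non-zero and have disjoint supports. The *precondition* $P$ is a possibly empty conjunction of constraints $z_i\ge a$, $z_i\le a$ or $z_i=a$, with $a\in\mathbb N$. A strict partial order $>$ on $\mathbb N^d$ satisfies the statement if $z+p>z+q$ for every $z\in\mathbb N^d$ satisfying $P$.

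A *$C^{\aleph_0}I$-net* is a set of statements. It is *satisfiable* if some strict partial order containing $\supset$ satisfies all of them.

**All nets in this paper are finite.** A net is *positive* if all its constraints have the form $z_i\ge a$. Its *dependency graph* has an edge from $i$ to $j$ whenever some statement has $p_i>0$ and $q_j>0$. The net is *acyclic* if this graph is.

A *worsening flip* is either a *CI flip* $z+p\leadsto z+q$, where $z$ satisfies the precondition of a statement $P:p\vartriangleright q$, or a *$\supset$ flip* $z+e_i\leadsto z$. Restricting $\supset$ flips to single items does not affect reachability. The *displacement* of a flip $x\leadsto y$ is $y-x$.

Every order satisfying the net contains the transitive closure of the flips. Hence a net $\mathcal N$ is satisfiable exactly when there is no cycle of flips. In that case the transitive closure is the least satisfying order, called the *induced preference relation* $>_{\mathcal N}$ [5]. This argument applies to any kind of precondition. We write $\ge_{\mathcal N}$ for the reflexive closure.

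**Definition 2** (Incompleteness). Let $\mathcal N$ be satisfiable. Two multi-sets $x,y$ are *incomparable* if neither $x\ge_{\mathcal N}y$ nor $y\ge_{\mathcal N}x$. Let $\operatorname{inc}_n(x)$ be the number of members of $B_n$ incomparable with $x$, and let
$$U_{\mathcal N}(n)=\tfrac12\sum_{x\in B_n}\operatorname{inc}_n(x).$$
The net is *complete* if no two multi-sets are incomparable.

A *chain* is a set of pairwise comparable multi-sets, and an *antichain* is a set of pairwise incomparable ones. Sequences of flips between members of $B_n$ may leave $B_n$. Our lower bounds therefore also hold for the confined reasoning of [5], which can only decide fewer pairs. Constants in asymptotic notation may depend on $d$ and on the net.

## 3. Incompleteness of $C^{\aleph_0}I$-nets

### 3.1. Saturation & chains

Fix a satisfiable $C^{\aleph_0}I$-net $\mathcal N$, and let $K\ge1$ bound all numbers occurring in it. Each flip changes each multiplicity by at most $K$.

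Call $x$ *saturated* if $x_i>2K$ for all $i$. Let $V$ consist of $-e_1,\dots,-e_d$ and the vectors $q-p$ of those statements whose preconditions contain only lower bounds. If $x$ is saturated and $P:p\vartriangleright q$ is a statement, then all coordinates of $x-p$ exceed $K$. Thus the flips from a saturated $x$ are exactly $x\leadsto x+v$ for $v\in V$.

The first lemma is the standard argument for a linear ranking function. We state it in a form that can be reused in Section 5.

**Lemma 1.** *Consider a satisfiable net with any kind of preconditions, and a finite set $V\subset\mathbb Z^d$ containing $-e_1,\dots,-e_d$. Suppose there are arbitrarily large cubes in $\mathbb N^d$ such that $x\leadsto x+v$ is a flip for every $x$ in the cube and every $v\in V$. Then some vector $w$ of positive integers satisfies $w\cdot v\le-1$ for all $v\in V$.*

*Proof.* No non-empty sequence of vectors from $V$ sums to zero, since following it from the centre of a large enough cube would give a cycle. So zero is not a non-trivial non-negative rational combination of $V$. By Gordan's theorem of the alternative, some rational $w$ satisfies $w\cdot v<0$ for all $v\in V$. Scale it to be integral. Its entries are positive because $-e_i\in V$. ∎

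Fix such a $w$ for $\mathcal N$, and put $W=\sum_iw_i$. Flips from saturated multi-sets lose weight. Weight can be regained only at unsaturated multi-sets, which are few and can each be visited only once.

**Lemma 2.** *There is a constant $C$ such that, for all $n\ge1$, every chain in $B_n$ has at most $Cn^{d-1}$ members.*

*Proof.* A chain in $B_n$ is contained in a sequence of flips $x^0,\dots,x^\ell$, whose members are distinct by satisfiability. Put $T=Wn$ and
$$\varphi(x)=\min(w\cdot x,\,T).$$
A flip from a saturated $x$ does not increase $\varphi$, and decreases it by at least 1 if $x\in B_n$. A flip from an unsaturated $x$ increases $\varphi$ by at most $KW$. It can increase $\varphi$ only if $w\cdot x<T$, which implies $x\in B_T$.

The number $N_0$ of unsaturated members of $B_T$ is at most $d(2K+1)(T+1)^{d-1}$. Let $N_1$ count the flips of the sequence that start at saturated members of $B_n$. Then
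$$-T\le\varphi(x^\ell)-\varphi(x^0)\le KWN_0-N_1.$$
Hence the sequence has at most $1+N_0+N_1\le1+T+(KW+1)N_0$ members in $B_n$. This is $O(n^{d-1})$, as $d\ge2$. ∎

For $x\in B_n$, let $h(x)$ be the largest cardinality of a chain in $B_n$ with greatest element $x$. Then $1\le h(x)\le Cn^{d-1}$, and $x>_{\mathcal N}y$ implies $h(x)>h(y)$. The level sets of $h$ are antichains partitioning $B_n$, which gives the following.

**Corollary 1.** *Every satisfiable $C^{\aleph_0}I$-net on $d\ge2$ goods has antichains of size $\Omega(n)$ in $B_n$. In particular, no such net is complete.*

### 3.2. Counting incomparable multi-sets

Counting pairs within the level sets of $h$ gives only $\Omega(n^{d+1})$ incomparable pairs. To gain another factor of $n$, we show that many pairs remain incomparable when $\Theta(n)$ consecutive levels are merged.

Let $S$ be the set of finite sums of vectors from $V$, including zero. Define a relation on $\mathbb Z^d$ by
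$$x\succeq y\quad\text{iff}\quad y-x\in S.$$
By Lemma 1 this is a partial order. Call $A\subseteq\mathbb Z^d$ *convex* if $x\succeq z\succeq y$ and $x,y\in A$ imply $z\in A$.

We use Ruzsa's inequality [11]. If $X,Y\subset\mathbb R^d$ are finite and non-empty, $\#X\ge\#Y$, and $X+Y$ has affine dimension $k$, then
$$\#(X+Y)\ge\#X+k\,\#Y-\frac{k(k+1)}2.\tag{1}$$

**Lemma 3.** *Let $A\subseteq B_n$ be convex and let $m\ge0$. At most $2(2m+n+d^2)$ members of $A$ are $\succeq$-incomparable with at most $m$ members of $A$.*

*Proof.* Let $y$ be such a member, and put
$$X=\{x\in A:x\succeq y\},\qquad Y=\{x'\in A:y\succeq x'\},\qquad \mu=\min(\#X,\#Y).$$
For $x\in X$ and $x'\in Y$ we have $x\succeq x+x'-y\succeq x'$. By convexity, $X+Y-y\subseteq A$. Therefore
$$\#(X+Y)\le\#A\le\#X+\#Y+m.$$

If $X+Y$ lies on a line, then so does $X$. A line contains at most $n+1$ members of $B_n$, so $\mu\le n+1$. Otherwise (1) applies with $2\le k\le d$ and gives
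$$\#(X+Y)\ge\#X+\#Y+\mu-d^2,$$
so $\mu\le m+d^2$. In both cases $\mu\le m+n+d^2$.

Now list $A$ from best to worst according to one fixed linear extension of $\succeq$. The element $y$ is among the first $\#X+m$ entries and among the last $\#Y+m$ entries. It is therefore among the first or the last $2m+n+d^2$ entries. ∎

**Proposition 1.** *Let $\mathcal N$ be a satisfiable $C^{\aleph_0}I$-net on $d\ge2$ goods. For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, at least $(1-\varepsilon)\#B_n$ members $x$ of $B_n$ satisfy $\operatorname{inc}_n(x)>cn^2$. In particular, $U_{\mathcal N}(n)=\Omega(n^{d+2})$.*

*Proof.* We first discard the multi-sets near the boundary of $B_n$. Let $\eta>0$ be a constant to be chosen, and put $s=\lfloor\eta n\rfloor$ and $L=Ws$. Take $n$ large enough that $s\ge1$.

Tile $\mathbb Z^d$ by cubes of $s^d$ points. Call a cube with coordinatewise largest corner $\tau$ *inner* if every integer point within distance $2KL$ of $\tau$ is a saturated member of $B_n$. If $x\in B_n$ lies in a cube that is not inner, then either $x_i\le5KL$ for some $i$, or $|x|>n-3dKL$. There are at most $9dKL(n+1)^{d-1}$ such $x$. Choose $\eta$ so that this is at most $\frac\varepsilon2\#B_n$. The number of inner cubes is at most $(n+1)^d/s^d=O(1)$.

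Fix an inner cube with corner $\tau$, and define
$$Q=\{\tau+\sigma:\sigma\in S,\ w\cdot\sigma\ge-L\}.$$
This set is convex. It contains the cube, because $-e_i\in V$ and $L=Ws$. Each $\sigma$ in its definition is a sum of at most $L$ vectors from $V$, so $Q$ lies within distance $KL$ of $\tau$. Partition $Q$ into the layers
$$A_j=\{x\in Q:jL\le h(x)<(j+1)L\}.$$
By Lemma 2, at most $Cn^{d-1}/L+1=O(n^{d-2})$ layers are non-empty.

We next show that each layer is convex. Suppose $x,y\in Q$ and $x\succeq y$. Write $y-x$ as a sum of vectors from $V$, and add them to $x$ one at a time. All points obtained lie in $Q$ by convexity, so they are saturated and each addition is a flip. Thus $x\ge_{\mathcal N}y$, and hence $h(x)\ge h(y)$. Since $Q$ is convex and $h$ is monotone on it with respect to $\succeq$, every $A_j$ is convex.

Conversely, suppose $x,y\in A_j$ and there is a sequence of flips $x=x^0,\dots,x^\ell=y$. Every $x^i$ with $i\le\min(\ell,L)$ lies within distance $2KL$ of $\tau$, and so is a saturated member of $B_n$. If $\ell\ge L$, then
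$$h(x)\ge h(x^L)+L\ge h(y)+L,$$
which is impossible within a layer. So $\ell<L$, all displacements belong to $V$, and $x\succeq y$. We conclude that $\succeq$ and $\ge_{\mathcal N}$ coincide on each layer.

Apply Lemma 3 with $m=cn^2$ to all layers of all inner cubes. The number of $x$ in inner cubes with $\operatorname{inc}_n(x)\le cn^2$ is at most
$$C'n^{d-2}(2cn^2+n+d^2),$$
where $C'$ is independent of $c$ and $n$. For small enough $c$ and all large $n$, this is at most $\frac\varepsilon2\#B_n$. ∎

### 3.3. Positive & acyclic nets

When weight can never be regained, much more remains undecided.

**Lemma 4.** *Let $\mathcal N$ be a satisfiable net on $d\ge2$ goods, with any kind of preconditions. Let $V\subset\mathbb Z^d$ be finite and non-empty, and let $w\cdot v<0$ for all $v\in V$. Suppose that for all large $n$ there is a cube of side $\Omega(n)$ in $B_n$ on which $x>_{\mathcal N}y$ implies that $y-x$ is a sum of vectors from $V$. Then $U_{\mathcal N}(n)=\Theta(n^{2d})$.*

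*Proof.* Perturb $w$ to a linearly independent vector $w'$ that still satisfies $w'\cdot v<0$ for all $v\in V$. Two members $x,y$ of the cube are incomparable whenever
$$w\cdot(y-x)>0>w'\cdot(y-x).$$
These inequalities are invariant under a common translation or positive scaling of $x$ and $y$. They define a non-empty open subset of $(0,1)^d\times(0,1)^d$. They therefore hold for $\Omega(n^{2d})$ pairs in the cube. ∎

**Proposition 2.** *If a satisfiable $C^{\aleph_0}I$-net $\mathcal N$ on $d\ge2$ goods is positive or acyclic, then $U_{\mathcal N}(n)=\Theta(n^{2d})$.*

*Proof.* In a positive net, every displacement lies in the set $V$ of Section 3.1, so Lemmas 1 and 4 apply.

In an acyclic net, number the goods so that dependency edges lead from higher to lower indices, and put $w_i=(dK+1)^i$. Every statement then satisfies $w\cdot p>w\cdot q$. Apply Lemma 4 to the set of all displacements. ∎

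## 4. Nearly complete $C^{\aleph_0}I$-nets

We now show that the exponents in Corollary 1 and Proposition 1 are optimal. The idea is to order the multi-sets of each size so that the worst differs from the best in a single item. One $\supset$ flip then connects that size to the next smaller one.

Write $t_m=me_1$ for $m\ge0$, and $l_m=(m-1)e_1+e_2$ for $m\ge1$.

**Definition 3** (Tours). A satisfiable net $\mathcal N$ on $k\ge3$ goods, with any kind of preconditions, is a *tour* if all its statements have $|p|=|q|$ and every $x$ of size $m\ge1$ satisfies:

- **(a)** $t_m\ge_{\mathcal N}x\ge_{\mathcal N}l_m$;
- **(b)** if $x\ne t_m$, then either $t_{m-1}+e_k\ge_{\mathcal N}x$, or $m\ge2$ and $l_{m-1}+e_k\ge_{\mathcal N}x$.

Since $l_m\supset t_{m-1}$, a tour has $x>_{\mathcal N}y$ whenever $|x|>|y|$. Note also that if all statements preserve size, any cycle consists of CI flips alone.

### 4.1. Three goods

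Let $\mathcal A_3$ be the net
$$z_2=0:\ e_1\vartriangleright e_3;\qquad\quad e_3\vartriangleright e_2;\qquad\quad z_2\ge1:\ e_2\vartriangleright e_1.$$

**Example 1.** With apples, oranges and pears as goods 1, 2 and 3, this is the net from the introduction. The following flips show that two oranges are better than one pear:
$$(0,2,0)\leadsto(1,1,0)\leadsto(1,0,0)\leadsto(0,0,1).$$

**Lemma 5.** *$\mathcal A_3$ is a tour. If $x,y$ are incomparable in it, then $|x|=|y|$ and $x_3\ne y_3$.*

*Proof.* A CI flip from a multi-set with $x_2\ge1$ preserves this inequality and lowers $x_2+2x_3$. A CI flip between two multi-sets with $x_2=0$ lowers $x_1$. So there are no cycles.

Fix a size $m\ge1$. The first statement gives the sequence
$$t_m\leadsto(m-1,0,1)\leadsto\dots\leadsto(0,0,m)$$
through all multi-sets with $x_2=0$. Now let $x$ have size $m$ and $x_2\ge1$. The second statement leads from $(0,0,m)$ to $(0,m-x_3,x_3)$, and the third leads from there to $x$. From $x$, the second statement leads to $(x_1,m-x_1,0)$, and the third leads on to $l_m$.

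This proves (a) and (b). It also shows that a multi-set with $x_2=0$ is comparable with all others. Finally, two multi-sets with positive second coordinates, equal size and equal third coordinates are comparable by the third statement. ∎

### 4.2. Adding a good

Given a tour $\mathcal N$ on $k$ goods, form the net $\mathcal N^+$ on $k+1$ goods by keeping all its statements and adding
$$z_2=0,\dots,z_k=0:\ e_1\vartriangleright e_{k+1};\tag{2}$$
$$e_{k+1}\vartriangleright e_k;\tag{3}$$
$$e_2+e_{k+1}\vartriangleright e_1+e_k.\tag{4}$$
The two sides of (4) have disjoint supports because $k\ge3$. We write multi-sets on $k+1$ goods as $(x,j)$, with $x\in\mathbb N^k$.

**Lemma 6.** *$\mathcal N^+$ is a tour. If $(x,j)$ and $(y,j')$ are incomparable in $\mathcal N^+$, then $j=j'$ and $x,y$ are incomparable in $\mathcal N$.*

*Proof.* Fix a size $m\ge1$, and put
$$b_j=(t_{m-j},j)\quad(0\le j\le m),\qquad D_j=\{(x,j):|x|=m-j,\ x\ne t_{m-j}\}\quad(0\le j<m).$$
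Arrange the multi-sets of size $m$ into the blocks
$$\{b_0\},\{b_1\},\dots,\{b_m\},\ D_{m-1},\dots,D_1,D_0.$$

A CI flip of $\mathcal N$ preserves $j$. It cannot end in $b_j$, by (a) and the satisfiability of $\mathcal N$. So it leads from $b_j$ into $D_j$ or stays within $D_j$. The flips of (2) are exactly $b_j\leadsto b_{j+1}$. The flips of (3) and (4) lower $j$ by one and produce a copy of good $k$, so they lead from $b_j$ or $D_j$ into $D_{j-1}$. Thus each CI flip either moves to a later block or is a flip of $\mathcal N$ within a block. Hence $\mathcal N^+$ is satisfiable.

We claim that every member of a block is better than every member of the next. For the singleton blocks this follows from (2). By (3) we have $b_m\leadsto(e_k,m-1)$, and all of $D_{m-1}$ is reachable from there by (b) for size 1.

Now let $1\le j<m$ and $i=m-j$. By (a), every member of $D_j$ reaches $(l_i,j)$. Statements (3) and (4) give
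$$(l_i,j)\leadsto(l_i+e_k,j-1),\qquad(l_i,j)\leadsto(t_i+e_k,j-1).$$
By (b) for size $i+1$, every member of $D_{j-1}$ is reachable from one of these two targets. This proves the claim.

Among the multi-sets of size $m$, the best is therefore $b_0=t_m$, the second best is $b_1=t_{m-1}+e_{k+1}$, and the worst is $(l_m,0)$. So $\mathcal N^+$ is a tour. Incomparable multi-sets must have the same size and lie in the same block $D_j$, where all comparisons of $\mathcal N$ remain valid. ∎

Put $\mathcal A_{k+1}=\mathcal A_k^+$ for $k\ge3$.

**Proposition 3.** *For $d\ge3$, $\mathcal A_d$ is a satisfiable $C^{\aleph_0}I$-net with $3d-6$ statements, in which larger multi-sets are always better than smaller ones. It satisfies $\operatorname{inc}_n(x)\le\binom{n+2}2$ for all $x\in B_n$, and its antichains in $B_n$ have at most $n+1$ members.*

*Proof.* By Lemmas 5 and 6, $\mathcal A_d$ is a tour in which incomparable multi-sets have equal size, agree on goods $4,\dots,d$, and differ on good 3. Both bounds follow. ∎

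For $d=2$, the empty net satisfies the same two bounds. Together with Section 3, this gives the following.

**Corollary 2.** *For every $d\ge2$, the least possible order of $U_{\mathcal N}(n)$ over satisfiable $C^{\aleph_0}I$-nets is $n^{d+2}$. The least possible order of the largest antichain in $B_n$ is $n$. A single net attains both.*

## 5. Comparative preconditions

**Definition 4** (Comparative and linear nets). In a *comparative net*, preconditions may also contain constraints $z_i\le z_j$, $z_i<z_j$ and $z_i=z_j$. In a *linear net*, a precondition is any Boolean combination of finitely many inequalities $\alpha\cdot z\le\beta$ with real coefficients. The semantics is unchanged.

Every comparative net is a linear net.

### 5.1. Complete nets on three or more goods

Let $\mathcal C_3$ be the comparative net
$$z_2\le z_1,\ z_2\le z_3:\ e_1\vartriangleright e_3;\tag{5}$$
$$z_1\le z_2,\ z_1\le z_3:\ e_3\vartriangleright e_2;\tag{6}$$
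$$z_3\le z_1,\ z_3<z_2:\ e_2\vartriangleright e_1;\tag{7}$$
$$z_2=z_3,\ z_2<z_1:\ 2e_1\vartriangleright e_2+e_3;\tag{8}$$
$$z_2<z_1,\ z_2<z_3:\ e_2\vartriangleright e_1;\tag{9}$$
$$z_2<z_1,\ z_2<z_3:\ 2e_2\vartriangleright2e_1.\tag{10}$$
The multi-sets of a given size form a triangle. These statements lead from one corner to the centre, and then outwards along a spiral.

**Lemma 7.** *$\mathcal C_3$ is a complete tour.*

*Proof.* Fix a size $m\ge1$ and let $R=\lfloor m/3\rfloor$. For $0\le r\le R$, *ring* $r$ consists of the multi-sets of size $m$ whose smallest multiplicity is $r$. With $s=m-3r$, it contains the corner $a_r=(r+s,r,r)$.

If $s\ge1$, list the other members of the ring by adding $(r,r,r)$ to the successive points of the path
$$(s-1,0,1),\ \dots,\ (0,0,s),\ \dots,\ (0,s,0),\ \dots,\ (s-1,1,0),$$
which follows the three sides of the triangle of size $s$. Call this list $E_r$. If $s=0$, let $E_r$ be empty. Every multi-set of size $m$ occurs exactly once in
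$$a_0,a_1,\dots,a_R,\ E_R,E_{R-1},\dots,E_0.\tag{11}$$

The flips of (5)–(7) are exactly the steps from $a_r$ to the first entry of a non-empty $E_r$, and the steps between consecutive entries of $E_r$. The flips of (8) are exactly $a_r\leadsto a_{r+1}$ for $r<R$. A flip of (9) or (10) with $z_2=r$ starts in a ring of index greater than $r$. It ends in ring $r$ at a point whose second and third coordinates differ, hence in $E_r$. So every CI flip moves forward in (11), and the net is satisfiable.

Two kinds of consecutive pairs in (11) remain to be joined. If $m=3R$, then (9) gives
$$a_R=(R,R,R)\leadsto(R+1,R-1,R),$$
and the target is the first entry of $E_{R-1}$. If $r\ge1$ and $s=m-3r\ge1$, then (10) gives
$$(r+s-1,r+1,r)\leadsto(r+s+1,r-1,r),$$
from the last entry of $E_r$ to the first of $E_{r-1}$.

Thus (11) is the induced order on size $m$. It starts with $t_m$ and ends with $l_m$. Its second entry is $t_{m-1}+e_3$ if $m\le2$, and $a_1=l_{m-1}+e_3$ if $m\ge3$. So the net is a tour. Since a tour compares all multi-sets of different sizes, it is complete. ∎

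**Example 2.** Writing $x_1x_2x_3$ for $(x_1,x_2,x_3)$, the net $\mathcal C_3$ ranks the baskets of three fruits as
$$300>111>201>102>003>012>021>030>120>210.$$
The ranking continues with $200$, the best basket of two fruits.

Applying Lemma 6 repeatedly to $\mathcal C_3$ gives the following.

**Proposition 4.** *For every $d\ge3$ there is a satisfiable, complete comparative net on $d$ goods with $3d-3$ statements.*

### 5.2. Two goods

With two goods, a sequence of flips that travels far away cannot return without violating monotonicity. This makes the following lower bound possible.

**Proposition 5.** *Every satisfiable linear net $\mathcal N$ on two goods has $U_{\mathcal N}(n)=\Theta(n^4)$.*

*Proof.* Let $K\ge1$ bound the entries of all $p$ and $q$ in the net. We may assume $\alpha\ne0$ in each of its inequalities. Choose a vector $\rho$ of positive integers with $\alpha\cdot\rho\ne0$ for all of them.

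There is $\delta>0$ such that the following holds for all large integers $\lambda$. If $\|x-\lambda\rho\|\le\delta\lambda$, then both coordinates of $x$ exceed $K$, and every inequality in a statement $P:p\vartriangleright q$ holds at $x-p$ exactly when $\alpha\cdot\rho<0$. The flips from these $x$ therefore have a fixed set $V$ of displacements, independent of $x$ and $\lambda$. Take $w$ from Lemma 1, and put $W=w_1+w_2$.

Move the origin to $\lambda\rho$. Choose an integer $r\ge K$ such that, with $G=2r+9KWr$,
$$r+G+2K\le\delta\lambda.\tag{12}$$
Consider a sequence of flips from $x$ to $y$, where $\|x\|,\|y\|\le r$. We show that all its displacements lie in $V$.

Every member $z$ of the sequence has $\min(z_1,z_2)\le r$, since otherwise $z\supset x$ would close a cycle. Likewise $\max(z_1,z_2)\ge-r$, since otherwise $y\supset z$. With $g(z)=z_1-z_2$, we obtain
$$\|z\|\le r+|g(z)|.\tag{13}$$
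By (12) and (13), it suffices to prove that $|g|\le G$ along the sequence.

Suppose that $g>G$ at some member. The case $g<-G$ is symmetric. Take the maximal stretch around this member on which $g>2r$. Let $a$ and $b$ be the members immediately before and after the stretch. They exist because $g(x),g(y)\le2r$. A flip changes $g$ by at most $2K\le2r$, so $0\le g(a),g(b)\le2r$. By (13), $\|a\|,\|b\|\le3r$.

Let $a'$ and $b'$ be the first and last members of the stretch with $g>G$. Then $G<g(a'),g(b')\le G+2K$. From $a$ to $a'$, and from $b'$ to $b$, we have $0\le g\le G+2K$. By (12) and (13), all displacements in these two parts lie in $V$. Each part has at least $(G-2r)/(2K)=9Wr/2$ flips, and each of these flips lowers the weight by at least 1. Therefore
$$w\cdot(b'-a')\ge w\cdot(b-a)+9Wr\ge3Wr.$$
So one coordinate of $b'-a'$ is at least $3r$. Its two coordinates differ by $|g(b')-g(a')|\le2r$, so both are positive. Thus $b'\supset a'$, although $a'\ge_{\mathcal N}b'$. This contradicts satisfiability.

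For large $n$ we can choose $\lambda$ and $r$ of order $n$ so that (12) holds and the square of radius $r$ around $\lambda\rho$ lies in $B_n$. Lemma 4 completes the proof. ∎

Some restriction on preconditions is necessary here. The statements "if $|z|$ is even, $e_1\vartriangleright e_2$" and "if $|z|$ is odd, $e_2\vartriangleright e_1$" give a complete ranking. They traverse successive sizes in alternating directions, as in a reflected Gray code.

## 6. Encoding additive utilities using $C^{\aleph_0}I$-nets

Suppose that a user assigns a value $u_i>0$ to each copy of good $i$. A satisfiable net $\mathcal N$ *entails* $u$ if
$$u\cdot x>u\cdot y\quad\text{implies}\quad x>_{\mathcal N}y.$$
The net is free to break ties between multi-sets of equal value.

**Proposition 6.** *Let $d\ge2$ and $u\in\mathbb R_{>0}^d$. Some satisfiable $C^{\aleph_0}I$-net on these $d$ goods entails $u$ if and only if $d\ge3$ and all ratios $u_i/u_j$ are rational.*

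*Proof.* Suppose that $\mathcal N$ entails $u$. No flip raises the value, as this would give a cycle. There are finitely many displacements, so there is $\gamma>0$ such that every flip either preserves the value or lowers it by at least $\gamma$. If some ratio were irrational, there would be multi-sets with $0<u\cdot(x-y)<\gamma$, and no sequence of flips could lead from $x$ to $y$.

If $d=2$, all multi-sets incomparable with $x$ would lie on the line of value $u\cdot x$. This would give $U_{\mathcal N}(n)=O(n^3)$, contradicting Proposition 1.

Conversely, let $d\ge3$, scale $u$ to be integral, and put $T=\max_iu_i$. Take the following value-preserving statements, where $3\le i\le d$:
$$z_2\le T-1:\ u_ie_1\vartriangleright u_1e_i;\qquad u_2e_i\vartriangleright u_ie_2;\qquad z_2\ge T:\ u_1e_2\vartriangleright u_2e_1.\tag{14}$$
Their flips never leave the region $x_2\ge T$, and inside it they lexicographically decrease $(\sum_{i\ge3}x_i,\ x_2)$. Outside this region, each flip either raises $x_2$, or preserves $x_2$ and lowers $x_1$. So they form no cycle.

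Call $x$ *axial* if $x_i<2T$ for all $i\ge2$. If no flip of (14) starts at $x$, then $x_i<u_2$ for $i\ge3$ and $x_2<T+u_1$, so $x$ is axial. If no flip of (14) ends at $x$, then $x_2<u_3\le T$ by the second kind of statement. The first kind then forces $x_i<u_1$ for $i\ge3$, so again $x$ is axial. Only finitely many multi-sets have a given value. Hence every multi-set both reaches, and is reachable from, an axial multi-set of the same value.

Now add all unconditional statements $p\vartriangleright q$ with $u\cdot p>u\cdot q$ and $\|p\|,\|q\|\le2dT^2$. Their flips strictly lower the value, as do $\supset$ flips. The resulting finite net $\mathcal N$ is therefore satisfiable.

Let $x,y$ be axial with $0<u\cdot(x-y)\le T$. Then $|x_i-y_i|<2T$ for $i\ge2$, and
$$|x_1-y_1|\le T+2(d-1)T^2\le2dT^2.$$
So either $x\supset y$, or the positive and negative parts of $x-y$ form one of the added statements. In both cases $x>_{\mathcal N}y$.

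Consecutive attained values differ by at most $u_1\le T$. Passing through axial multi-sets, we see that every multi-set is better than every multi-set of the next lower value. By transitivity, $\mathcal N$ entails $u$. ∎

## 7. Conclusion & future work

No monotonic linear order on the multi-sets over two or more goods is induced by a finite $C^{\aleph_0}I$-net on those goods. The least possible fraction of undecided pairs in $B_n$ is of order $n^{2-d}$. For $d\ge3$, making this fraction tend to zero requires both cyclic dependencies and preconditions other than lower bounds. Comparisons between multiplicities remove the remaining incompleteness exactly when there are at least three goods.

These results give necessary conditions for a relation to have a finite description, but they do not provide the general characterisation sought in [5]. It would also be interesting to know which growth rates between $n^{d+2}$ and $n^{2d}$ occur, and whether completeness of a satisfiable comparative net is decidable.
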